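Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF THE OPTIMALITY CRITERION FOR V. A. MARKOV'S PROBLEM IN THE COMPLEX DOMAIN

**Abstract.** We reprove Koromyslichenko's determinant criterion for best uniform approximation of a continuous complex function on a compact space by generalized polynomials whose coefficients satisfy independent linear relations. A single maximization yields the deviation points, their weights and the uniqueness of the relation between them. The proof is self-contained and uses neither Kolmogorov's criterion nor a separation theorem.

**1.** Let $f,\varphi_0,\dots,\varphi_n$ be continuous complex functions on a nonempty compact space $G$, and put $F(a;z)=\sum_{j=0}^n a_j\varphi_j(z)$. Fix vectors $\vec\alpha^{(1)},\dots,\vec\alpha^{(p)}\in\mathbb C^{n+1}$ that are linearly independent over $\mathbb C$, where $1\le p\le n+1$, and complex numbers $\alpha_1,\dots,\alpha_p$. Call $F(a;z)$ **admissible** if

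$$\sum_{j=0}^n a_j\alpha_j^{(t)}=\alpha_t,\qquad t=1,\dots,p. \tag{1}$$

The problem, which goes back to V. A. Markov ⁽¹⁾, is to recognize the admissible polynomials of **least deviation** from $f$, that is, those minimizing $\max_G|F(a;z)-f(z)|$.

Complex approximation without constraints was treated by Kolmogorov ⁽²⁾ and Remez ⁽³⁾. The criterion under constraints (1), Theorem 1 below, is Theorem 2 of Koromyslichenko ⁽⁴⁾. There it rests on an identity of Remez and three auxiliary statements on linear dependence.

The shortest route to Remez's identity that I know is the one associated with Rivlin and Shapiro ⁽⁵⁾; see ⁽⁶⁾, Theorem 2.4, for a recent account in the case of monic polynomials. It has three parts:

- separation of a compact convex hull from the origin;
- Kolmogorov's descent argument, which estimates a small perturbation separately near the deviation set and away from it;
- Carathéodory's theorem.

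The real-variable treatment in ⁽⁷⁾ instead cites the formula for the subdifferential of a maximum, together with Carathéodory's theorem.

In this note the first two parts are replaced by expanding one square and taking one derivative. Of the third, only the elimination step remains, and it is carried out in the text. The saving comes from letting the points range over all of $G$ and maximizing a function that forces them to be deviation points. The origins of these devices are given in Remark 2. None of the cited results is used in the proofs.

We regard $\mathbb C^{n+1}$ as a real Euclidean space of dimension $N=2n+2$, with $\langle x,y\rangle=\operatorname{Re}\sum_j x_j\bar y_j$. From now on, linear dependence is over $\mathbb R$ unless stated otherwise. Let $L$ be the span of the $2p$ independent vectors

$$(\beta_1,\dots,\beta_{2p})=(\vec\alpha^{(1)},\dots,\vec\alpha^{(p)},\,i\vec\alpha^{(1)},\dots,i\vec\alpha^{(p)}).$$

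Fix an admissible polynomial $F(a^*;z)$ and write

$$\delta(z)=F(a^*;z)-f(z),\qquad \rho=\max_G|\delta|,\qquad \vec\varphi(z)=(\varphi_0(z),\dots,\varphi_n(z)).$$

The **deviation points** are those where $|\delta|=\rho$. For deviation points $z_1,\dots,z_r$, $r\ge1$, put

$$\vec\varphi_s^{\,*}=\operatorname{sgn}\overline{\delta(z_s)}\;\vec\varphi(z_s).$$

Here $\operatorname{sgn}w=w/|w|$ for $w\ne0$, and $\operatorname{sgn}0=0$; the latter convention matters only when $\rho=0$. The vectors $\vec\varphi_s^{\,*}$ are **dependent in the narrow sense** if they satisfy a linear relation that is unique up to a factor and has no zero coefficient.

When the $\vec\varphi_s^{\,*}$ are independent, complete them to a basis by vectors $d_{r+1},\dots,d_N$ and expand

$$\beta_k=\sum_{s=1}^rK_{ks}\vec\varphi_s^{\,*}+\sum_{s=r+1}^NK_{ks}d_s,\qquad k=1,\dots,2p. \tag{2}$$

These are equations (5), (6) of ⁽⁴⁾. Let $K_s\in\mathbb R^{2p}$ be the $s$-th column of the matrix $(K_{ks})$, and let $m$ be the rank of $K_{r+1},\dots,K_N$. If $m\le2p-1$, choose independent columns $K_{l_1},\dots,K_{l_{2p-1}}$ that include $m$ of the columns $K_{r+1},\dots,K_N$, and set

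$$D_s=\det(K_{l_1},\dots,K_{l_{2p-1}},K_s),\qquad s=1,\dots,N. \tag{3}$$

**Lemma 1.** *Let the $\vec\varphi_s^{\,*}$ be independent. Their span contains a nonzero vector of $L$ if and only if $m\le 2p-1$. In that case the columns in (3) can be chosen, and for every choice*

$$D_{r+1}=\dots=D_N=0,\qquad 0\ne\sum_{s=1}^rD_s\vec\varphi_s^{\,*}\in L. \tag{4}$$

*Proof.* By (2), the nonzero vectors of $L$ are

$$\sum_{k=1}^{2p}\mu_k\beta_k=\sum_{s=1}^r(\mu\cdot K_s)\vec\varphi_s^{\,*}+\sum_{s=r+1}^N(\mu\cdot K_s)d_s,\qquad 0\ne\mu\in\mathbb R^{2p}. \tag{5}$$

Such a vector lies in the span of the $\vec\varphi_s^{\,*}$ exactly when $\mu$ is orthogonal to $K_{r+1},\dots,K_N$. This proves the first assertion.

By (5), no $\mu\ne0$ is orthogonal to all the columns. So they span $\mathbb R^{2p}$, and the choice in (3) is possible. For $s>r$ the column $K_s$ is a combination of the chosen ones, so $D_s=0$. Expansion along the last column gives $D_s=\mu\cdot K_s$, where the vector of cofactors $\mu$ is nonzero and does not depend on $s$. With this $\mu$, (5) gives (4). ∎

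**Lemma 2.** *If $F(a^*;z)$ has least deviation, then there are deviation points $z_1,\dots,z_r$, with $r\le2(n-p)+3$, and positive numbers $\lambda_1,\dots,\lambda_r$ such that, for $c\in\mathbb R^r$,*

$$\sum_{s=1}^rc_s\vec\varphi_s^{\,*}\in L\iff c\ \text{ is a multiple of }\lambda. \tag{6}$$

*Proof.* If $\rho=0$, any single point will do, so let $\rho>0$. After multiplying $f$ and all the $\varphi_j$ by one positive constant, we may assume $|\vec\varphi(z)|\le1$ on $G$. Let $P$ be the orthogonal projection onto $L^\perp$, and put

$$q=\dim L^\perp=2(n-p)+2,\qquad u(z)=P\big(\overline{\delta(z)}\,\vec\varphi(z)\big).$$

For $y\in L^\perp$ we have $\sum_j\bar y_j\alpha_j^{(t)}=0$ for all $t$, so $F(a^*-\bar y;z)$ is admissible. Since $|F(\bar y;z)|\le|y|$, expanding $|\delta(z)-F(\bar y;z)|^2$ gives

$$|F(a^*-\bar y;z)-f(z)|^2\le|\delta(z)|^2-2\langle u(z),y\rangle+|y|^2. \tag{7}$$

Now maximize

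$$W=\sum_s\lambda_s|\delta(z_s)|^2-|y|^2,\qquad\text{where } y=\sum_s\lambda_su(z_s), \tag{8}$$

over all points $z_1,\dots,z_{q+2}\in G$ and weights $\lambda_1,\dots,\lambda_{q+2}\ge0$ with sum $1$. The maximum is attained by compactness. Fix a maximizer with the fewest positive weights, say $\lambda_1,\dots,\lambda_r$, and let $W$ and $y$ denote its values.

*The vectors $u(z_1),\dots,u(z_r)$ are affinely independent.* Otherwise some nonzero $c\in\mathbb R^r$ has $\sum c_s=0$ and $\sum c_su(z_s)=0$. Choose its sign so that $\sum c_s|\delta(z_s)|^2\ge0$. Replace $\lambda$ by $\lambda+\tau c$, and increase $\tau$ from $0$ until a weight first vanishes. This keeps $y$ fixed and does not decrease $W$, contrary to the choice of $r$.

Hence $r\le q+1$, and one of the $q+2$ places is unused. Put any $z\in G$ there with weight $\tau\in[0,1]$, and multiply the other weights by $1-\tau$. The function (8) takes the value

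$$(1-\tau)(W+|y|^2)+\tau|\delta(z)|^2-|y+\tau(u(z)-y)|^2.$$

Its derivative at $\tau=0$ cannot be positive, which says that

$$|\delta(z)|^2-2\langle u(z),y\rangle+|y|^2\le W\qquad\text{for all } z\in G. \tag{9}$$

Since $F(a^*;z)$ has least deviation, (7) and (9) give

$$\rho^2\le\max_G|F(a^*-\bar y;z)-f(z)|^2\le W=\sum_{s=1}^r\lambda_s|\delta(z_s)|^2-|y|^2\le\rho^2.$$

Equality holds throughout, so $y=0$ and $z_1,\dots,z_r$ are deviation points.

Thus $u(z_s)=\rho P\vec\varphi_s^{\,*}$, and the left side of (6) means $\sum c_su(z_s)=0$. This holds for multiples of $\lambda$ because $y=0$. If it holds for $c$, then it holds for $c-(\sum c_s)\lambda$, whose entries sum to zero. By affine independence, that vector is zero. ∎

**Theorem 1** (Koromyslichenko). *An admissible polynomial $F(a^*;z)$ has least deviation from $f$ on $G$ if and only if some deviation points $z_1,\dots,z_r$ satisfy one of the following conditions:*

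1) *the vectors $\vec\varphi_s^{\,*}$ are independent, and*

   a) *$m\le2p-1$;*

   b) *all nonzero determinants (3) have the same sign;*

2) *the vectors $\vec\varphi_s^{\,*}$ are dependent in the narrow sense, and the coefficients of the relation $\sum c_s\vec\varphi_s^{\,*}=0$ have the same sign.*

*For sufficiency, 1) need hold for only one choice of the vectors $d_s$ and the columns in (3). For necessity, the points can be taken with $r\le2(n-p)+3$ and such that either 2) holds or 1) holds for every such choice.*

*Proof. Necessity.* Take the points of Lemma 2. If the $\vec\varphi_s^{\,*}$ are dependent, then by (6) every relation among them is a multiple of $\lambda$, which gives 2). If they are independent, then $\sum\lambda_s\vec\varphi_s^{\,*}$ is a nonzero vector of $L$, and Lemma 1 gives a). By (4) and (6), $(D_1,\dots,D_N)$ is a multiple of $(\lambda_1,\dots,\lambda_r,0,\dots,0)$, which gives b).

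*Sufficiency.* Divide the numbers $D_1,\dots,D_r$ in case 1), or $c_1,\dots,c_r$ in case 2), by their sum. Using (4) in the first case, we obtain weights $\lambda_s\ge0$ with sum $1$ such that $\sum\lambda_s\vec\varphi_s^{\,*}\in L$. That is,

$$\sum_{s=1}^r\lambda_s\vec\varphi_s^{\,*}=\sum_{t=1}^p\nu_t\vec\alpha^{(t)}$$

for some complex $\nu_t$, all zero in case 2). By (1), every admissible $F(a;z)$ then satisfies

$$\sum_{s=1}^r\lambda_s\operatorname{sgn}\overline{\delta(z_s)}\,\big(F(a;z_s)-f(z_s)\big)=\sum_{t=1}^p\nu_t\alpha_t-\sum_{s=1}^r\lambda_s\operatorname{sgn}\overline{\delta(z_s)}\,f(z_s). \tag{10}$$

The right side does not depend on $a$. The left side equals $\rho$ for $a=a^*$, and its modulus is at most $\max_G|F(a;z)-f(z)|$. Hence no admissible polynomial deviates from $f$ by less than $\rho$. ∎

In particular, the least deviation equals the right side of (10). This recovers formulas (17), (18) of ⁽⁴⁾ and the corollary drawn there.

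**Corollary.** *If the functions $\varphi_j$ are linearly independent over $\mathbb C$, $f\equiv0$, and some $\alpha_t\ne0$, then case 2) cannot occur.*

Indeed, $a^*\ne0$, so $\rho>0$, whereas in case 2) formula (10) would give $\rho=0$.

**Remark 1.** In ⁽⁴⁾ the space $G$ is Hausdorff and the $\varphi_j$ are linearly independent. The proof of Theorem 1 needs neither assumption.

**Remark 2.** The devices in Lemma 2 have the following origins.

- Up to normalization, (8) is the dual of the direction-finding problem in the minimax methods of Pshenichnyi and of Pironneau and Polak; see ⁽⁸⁾.
- A related maximization over weights underlies Lawson's algorithm; see ⁽⁹⁾.
- The elimination of a weight comes from the usual proof of Carathéodory's theorem.
- The variation leading to (9) is the step of Frank and Wolfe ⁽¹⁰⁾.
- Discarding a point to make room for a better one occurs in the nearest-point arguments of Wolfe ⁽¹¹⁾ and Bárány ⁽¹²⁾.

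The contribution of this note is to combine them into a direct proof of (6), and so of Theorem 1.

**2.** For completeness we include the existence theorem for the inverse problem, Theorem 3 of ⁽⁴⁾. The argument is the one-point case of the construction given there.

**Theorem 2.** *Given $f$, a polynomial $F(a^*;z)$ and an integer $p$ with $1\le p\le n+1$, there are $p$ independent relations (1) under which $F(a^*;z)$ is admissible and has least deviation from $f$.*

*Proof.* Take a deviation point $z_1$. Choose $\vec\alpha^{(1)},\dots,\vec\alpha^{(p)}$ independent over $\mathbb C$, with $\vec\varphi(z_1)$ in their complex span, and put $\alpha_t=\sum_ja_j^*\alpha_j^{(t)}$. Every admissible polynomial then agrees with $F(a^*;z)$ at $z_1$, so its deviation is at least $|\delta(z_1)|=\rho$. ∎

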